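# Convex Kernel Machines for Quantiles of Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With current status data, a failure time is seen only through one comparison with a random monitoring time. Its conditional mean can nevertheless be learned by a kernel machine with one output and a convex loss. We ask how many outputs a convex loss needs in order to learn a conditional quantile. Without censoring the answer is one. We prove that with current status data no finite number of outputs removes the bias, and we determine, up to a constant factor, the number needed for bias at most $\varepsilon$. It is of order $\log(1/\varepsilon)$ when the failure time density is only bounded above and below, and of order $\log\log(1/\varepsilon)$ when the density is also Hölder smooth. The lower bounds cover every convex loss and every link function, even if the censoring density is known. The upper bounds are attained by a loss that does not involve the censoring density, and whose minimizer records the successive steps of a root-finding method.

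## 1 Introduction

In this paper we study what it costs to keep a kernel machine convex when the target is a quantile of the failure time and the data are current status data. Such data consist of covariates $Z$, a monitoring time $C$, and the indicator $\Delta=\mathbf 1\{T\le C\}$ of whether the failure time $T$ has passed. In a serological survey, for instance, one may want the median age at infection, although each subject is tested only once.

Travis-Lumer and Goldberg (2015), building on van der Laan and Robins (1998), transformed a loss for $T$ into a loss for $(C,\Delta)$ with the same risk. For the quadratic loss the result is convex, and it gives a kernel machine for the conditional mean. They noted that convexity can be lost for other targets, and that it is hard to add terms to the loss while keeping the problem convex. It is natural to ask whether the difficulty lies in their transformation or in the data. One could try a completely different loss, give the machine $d$ outputs, and combine these outputs through a link function.

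Several approaches to quantiles are available for these data. Ou et al. (2016) fitted a linear quantile model by minimizing a nonconvex criterion, related to the maximum score of Manski (1975). Liu et al. (2026) showed that convex surrogates of the maximum score identify a linear index under restrictions on the distribution of the covariates. Plancade (2011) and Wu and Zhou (2026) estimated the whole conditional distribution function, which amounts to infinitely many outputs for each covariate value. Estimating this function at $d$ fixed times and interpolating leaves a bias that decays polynomially in $d$.

The number of outputs of a convex loss has also been studied. Ramaswamy and Agarwal (2016) introduced the convex calibration dimension, and Finocchiaro et al. (2021) extended their lower bound to general statistics. These bounds concern losses with no bias at all, and do not exclude losses of fixed dimension with arbitrarily small bias. The distinction matters: for the Jaccard measure, Zhang (2026) showed that tolerating an error reduces the dimension from exponential to polynomial. Losses corrected for corrupted labels, and their convexity, were studied by van Rooyen and Williamson (2018). We know of no earlier result on the dimension needed with current status data.

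We show that the smallest possible bias decays exponentially in $d$ for bounded densities, and doubly exponentially for smooth densities. The upper bounds come from the fact that one convex minimization can carry out $d$ adaptive steps. The lower bounds come from a feature of current status data: the risk stays convex when the distribution function is replaced by any function with values in $[0,1]$, monotone or not.

Three ingredients are borrowed. Lemma 3 is a form of the flat argument of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). Lemma 2(c) is the standard stability property of the regions of Macbeath (1952); see Ewald et al. (1970). The searches in the upper bounds are variants of classical iterations (Traub, 1964). Our lower bounds are also in the spirit of Sikorski (1982), who proved that bisection is optimal among methods that make adaptive linear queries. A convex loss, however, comes with no sequence of queries, and the main work is to extract one from it.

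Section 2 sets out the problem, and Section 3 constructs the loss and the kernel machine. The bounds are stated in Section 4, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

The data $D$ consist of $n$ independent copies of $(Z,C,\Delta)$, with $Z$ in a compact set $\mathcal Z$ of a Euclidean space. Time is scaled so that $T,C\in[0,1]$. As in Travis-Lumer and Goldberg (2015), we assume:

- **(A1)** $T$ and $C$ are independent given $Z$.
- **(A2)** Given $Z$, the variable $C$ has a density $g\ge2\kappa$ on $[0,1]$, for a fixed $\kappa>0$.

Fix a level $\alpha\in(0,1)$ and put $r=\min(\alpha,1-\alpha)/2$. Let $\mathcal F_1$ be the set of distribution functions on $[0,1]$ that have a density between $1/2$ and $3/2$. For $\beta>1$ write $\beta=m+\gamma$, with $m$ an integer and $0<\gamma\le1$. Fix $\mathcal L>0$ and let
$$\mathcal F_\beta=\{F\in\mathcal F_1:[F^{(m)}]_\gamma\le\mathcal L\},$$
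where $[\cdot]_\gamma$ is the Hölder seminorm. These classes are convex and compact in $C[0,1]$. The target is $q(F)=F^{-1}(\alpha)$.

**Definition 1.** A *convex loss of dimension $d$* is a function $L:[0,1]\times\{0,1\}\times\mathcal S\to[0,\infty)$, where $\mathcal S\subset\mathbb R^d$ is nonempty and convex, such that $L(c,\delta,s)$ is convex in $s$ and integrable in $c$ with respect to $g$. A *link* is any function $\pi:\mathcal S\to\mathbb R$.

We do not require the loss to be smooth, or its risk to have a minimizer. Condition on a covariate value, and let $F$ and $g$ be the conditional distribution function of $T$ and density of $C$. The risk of the output $s$ is
$$R_F(s)=\int_0^1\{F(c)L(c,1,s)+(1-F(c))L(c,0,s)\}\,g(c)\,dc,\qquad R_F^*=\inf_sR_F(s).\tag{1}$$
A risk-consistent method drives $R_F(s)$ to $R_F^*$. The error that may then remain is the *bias*
$$\lim_{t\downarrow0}\ \sup\{|\pi(s)-q(F)|:R_F(s)\le R_F^*+t\}.$$

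**Definition 2.** Let $\varepsilon_d(\beta,g)$ be the infimum, over convex losses of dimension $d$ and links, of the largest bias over $F\in\mathcal F_\beta$. Define $\bar\varepsilon_d(\beta)$ in the same way, with the largest bias taken also over all $g$ that satisfy (A2).

The first quantity corresponds to a known censoring density and the second to an unknown one, so $\varepsilon_d(\beta,g)\le\bar\varepsilon_d(\beta)$.

We say that $L$ *confounds* $F$ with $\tilde F$ if every minimizing sequence of $R_F$ is a minimizing sequence of $R_{\tilde F}$. When both risks have unique minimizers, these must then coincide. If $F$ is confounded with $\tilde F$, every link has bias at least $|q(F)-q(\tilde F)|/2$ at one of the two.

## 3 Quantile Kernel Machines for Current Status Data

We first see what happens to the usual quantile loss. We then build a convex replacement and define its decision function.

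### 3.1 The Transformed Pinball Loss

For uncensored data, the pinball loss $(T-s)(\alpha-\mathbf 1\{T<s\})$ is convex, has dimension one, and has no bias. For $s\in[0,1]$, the transformation of Travis-Lumer and Goldberg (2015) turns it into
$$\frac{(1-\Delta)(\alpha-\mathbf 1\{C<s\})}{g(C)}+(1-\alpha)s .$$
Its expectation is still convex in $s$. The loss itself jumps at $s=C$ whenever $\Delta=0$, so the empirical risk is not convex.

### 3.2 A Convex Loss That Performs a Search

A *search of length $d$* is a list of continuous maps $x_k:\mathbb R^{k-1}\to[0,1]$, $k=1,\dots,d+1$, where $x_1$ is a constant. Running it on $F$ produces the values
$$\sigma_k=F\big(x_k(\sigma_1,\dots,\sigma_{k-1})\big),\qquad k=1,\dots,d,$$
and the answer $x_{d+1}(\sigma(F))$, where $\sigma(F)=(\sigma_1,\dots,\sigma_d)$.

Let $U=[-1,2]^d$ and $0<h,\eta\le1/2$. Choose smooth maps $\tilde x_k$ into $[0,1]$ that are within $h$ of $x_k$ on $[-1,2]^{k-1}$. For $s\in U$ define
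$$L(c,\delta,s)=\sum_{k=1}^d\eta^{2k}\,W_k(c,s)\,(s_k-\delta)^2,\qquad W_k(c,s)=\exp\Big\{-\frac{(c-\tilde x_k(s_1,\dots,s_{k-1}))^2}{h^2}\Big\}.\tag{2}$$
The $k$th summand is a local least squares fit of $\Delta$, at a time chosen by the earlier outputs. It need not be convex, but the earlier summands supply the missing curvature.

**Lemma 1.** *Fix a search and $0<\epsilon\le1/2$. If $h$ and then $\eta$ are chosen small enough, (2) is convex on $U$ and extends to a convex loss on $\mathbb R^d$ that is Lipschitz in $s$, uniformly in $(c,\delta)$. For every $F\in\mathcal F_1$ and every $g$ satisfying (A2), its risk has a unique minimizer $s^*$, and $\|s^*-\sigma(F)\|_\infty\le\epsilon$.*

The proof is in Appendix A.1. If a finite convex function on $\mathbb R^d$ has a unique minimizer, all its minimizing sequences converge to it. Taking $\pi=x_{d+1}$ and letting $\epsilon\to0$, we obtain for every search
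$$\bar\varepsilon_d(\beta)\le\sup_{F\in\mathcal F_\beta}|x_{d+1}(\sigma(F))-q(F)|.\tag{3}$$

### 3.3 The Decision Function

Let $\mathcal H$ be the reproducing kernel Hilbert space of a universal kernel on $\mathcal Z$ that is bounded by one. With the loss of Lemma 1, define
$$f_{D,\lambda}=\operatorname*{argmin}_{f\in\mathcal H^d}\ \lambda\|f\|^2_{\mathcal H^d}+\frac1n\sum_{i=1}^nL(C_i,\Delta_i,f(Z_i)).\tag{4}$$
The conditional quantile at $z$ is estimated by $\pi(f_{D,\lambda}(z))$. Problem (4) is strongly convex, and it contains neither $g$ nor an estimate of $g$.

## 4 Theoretical Results

We begin with two lemmas that hold for an arbitrary convex loss of dimension $d$. Let $\mathcal Q$ be the set of all continuous functions from $[0,1]$ to $[0,1]$. For every $F\in\mathcal Q$, formula (1) defines a convex function of $s$. For $F\in\mathcal Q$ and $t\ge0$ put
$$M(F,t)=\{y:\ F\pm y\in\mathcal Q,\ \ 2R_F^*-R^*_{F+y}-R^*_{F-y}\le t\}.$$
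These are the perturbations of $F$ along which the minimal risk is affine up to an error $t$.

**Lemma 2.** *Let $F\in\mathcal Q$.*

*(a) $M(F,t)$ is closed, convex and symmetric. If $B\subset C[0,1]$ is compact, convex and contains $0$, then for $x\in[0,1]$ and $\theta>0$ the function $t\mapsto\max\{y(x):y\in B\cap\theta M(F,t)\}$ is continuous on $[0,\infty)$.*

*(b) If $y\in M(F,0)$, then $L$ confounds $F$ with $F+y$.*

*(c) If $0<\theta<1$ and $v\in\theta M(F,t)$, there is $t'\ge0$ such that*
$$(1-\theta)M(F,t)\subset M(F+v,t')\subset(1+\theta)M(F,t).$$

**Lemma 3.** *If $F\pm y_i\in\mathcal Q$ for $i=0,\dots,d$, there is $\zeta\in\mathbb R^{d+1}$ with $\|\zeta\|_\infty=1/(d+1)$ and $\sum_i\zeta_iy_i\in M(F,0)$.*

These lemmas are proved in Appendices A.2 and A.3, and are used as follows. We decrease $t$ until $M(F,t)$ almost fixes the quantile, which gives a linear functional that is small on $M(F,t)$. We then move the quantile to a place that this functional does not control, and repeat. By Lemma 2(c), the earlier functionals stay small. By Lemma 3, this cannot happen $d+1$ times.

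### 4.1 Case I - The Failure Time Density is Smooth

For $\beta=m+\gamma>1$, let $p_\beta>1$ solve
$$p^{-1}+\dots+p^{-m}+\gamma p^{-m-1}=1.$$
For Lipschitz densities, that is for $\beta=2$, this is the golden ratio.

**Theorem 1.** *Let $\beta>1$. There are positive constants $K_1,K_2,K_3$, depending only on $\alpha,\beta,\mathcal L$, such that for all $d\ge1$ and all $g$ satisfying (A2),*
$$\exp(-K_1d\,\beta^d)\le\varepsilon_d(\beta,g)\le\bar\varepsilon_d(\beta)\le K_2\exp(-K_3\,p_\beta^{\,d}).$$
*Moreover, every convex loss of dimension $d$ confounds two members of $\mathcal F_\beta$ whose quantiles differ by at least twice the lower bound.*

The proof is in Appendix A.4.

### 4.2 Case II - The Failure Time Density is Only Bounded

The argument for Case I loses a power of $d$ at each step. This is harmless there, but it would give the wrong order for $\beta=1$. We avoid the loss by localizing the perturbations.

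**Theorem 2.** *For all $d\ge1$ and all $g$ satisfying (A2),*
$$r\,10^{-9d}\le\varepsilon_d(1,g)\le\bar\varepsilon_d(1)\le2^{-d-1}.$$
*Moreover, every convex loss of dimension $d$ confounds two members of $\mathcal F_1$ whose quantiles differ by at least twice the lower bound.*

The proof is in Appendix A.5. Solving the bounds of the two theorems for $d$ answers our question.

**Corollary 1.** *Let $d_\beta(\varepsilon)$ be the least dimension of a convex loss that, with some link, has bias at most $\varepsilon$ on $\mathcal F_\beta$. Whether or not $g$ is known, as $\varepsilon\to0$ we have $d_1(\varepsilon)\asymp\log(1/\varepsilon)$, and for $\beta>1$,*
$$(1-o(1))\frac{\log\log(1/\varepsilon)}{\log\beta}\le d_\beta(\varepsilon)\le\frac{\log\log(1/\varepsilon)}{\log p_\beta}+O(1).$$

The same orders hold if accuracy is measured by the excess pinball risk. Indeed, for a prediction $x\in[0,1]$ this risk lies between $(x-q(F))^2/4$ and $3(x-q(F))^2/4$.

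Finally, the kernel machine attains the upper bounds.

**Corollary 2.** *Assume (A1) and (A2), and that $F(\cdot|z)\in\mathcal F_\beta$ for all $z$. Let $\varepsilon$ exceed the upper bound of Theorem 1 if $\beta>1$, or of Theorem 2 if $\beta=1$. The loss in (4) and the link can be chosen, depending only on $\alpha,\beta,\mathcal L,\kappa,d,\varepsilon$, so that if $\lambda_n\to0$ and $n\lambda_n\to\infty$, then for a new covariate $Z$,*
$$P\big(|\pi(f_{D,\lambda_n}(Z))-q(F(\cdot|Z))|>\varepsilon\big)\to0.$$

The proof is in Appendix A.6.

## 5 Concluding Remarks

The loss of convexity for quantiles is caused by the current status format itself. No other transformation, added term or link function repairs it with finitely many outputs. On the other hand, the number of outputs needed grows very slowly with the required accuracy.

Some questions remain. First, we have not determined the leading constants in Corollary 1. For $\beta=2$ the two bounds differ by a factor of about $1.44$, and this factor tends to one as $\beta\downarrow1$. Second, our results concern dimension and bias. The weights in (2) differ greatly in size, and we make no claim about learning rates or numerical performance. It would be useful to know how many more outputs a well-conditioned loss needs. Third, the same question can be asked for interval censoring with several monitoring times, where the answer may depend on how close together these times can be.

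## Appendix

### A.1 Proof of Lemma 1

Fix $h$, and divide entry $(i,j)$ of the Hessian of (2) by $\eta^{i+j}$. This does not affect definiteness. The $k$th summand contributes to the entry only if $k\ge\max(i,j)$, and then with the factor $\eta^{2k-i-j}$. Hence, as $\eta\to0$, the rescaled Hessian converges to $\operatorname{diag}(2W_1,\dots,2W_d)$, uniformly in $(c,\delta,s)$. Since $W_k\ge\exp(-h^{-2})$, for each small $\eta$ the loss is strongly convex on $U$, uniformly in $(c,\delta)$.

Let $s^*$ minimize $R_F$ on $U$, and put
$$V_k=\int W_k(c,s^*)g(c)\,dc\ge\frac{2\kappa h}{e},\qquad\bar F_k=\frac1{V_k}\int W_k(c,s^*)F(c)g(c)\,dc\in[0,1].$$
Replace $s_k^*$ by $\bar F_k$. The risks of the first $k-1$ summands do not change. That of the $k$th falls by $\eta^{2k}V_k(s_k^*-\bar F_k)^2$, and that of each later summand rises by at most $4\eta^{2k+2}$. Therefore $(s_k^*-\bar F_k)^2\le4d\eta^2/V_k$. Splitting the integral for $\bar F_k$ at distance $\sqrt h$ from $\tilde x_k$ gives
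$$|\bar F_k-F(x_k(s_1^*,\dots,s_{k-1}^*))|\le\tfrac32(\sqrt h+h)+e^{-1/h}/V_k .$$
So all the differences $s_k^*-F(x_k(s_1^*,\dots,s^*_{k-1}))$ can be made arbitrarily small, uniformly in $F$ and $g$. The maps $x_k$ are uniformly continuous on bounded sets and $F$ is $3/2$-Lipschitz. Induction on $k$ now gives $\|s^*-\sigma(F)\|_\infty\le\epsilon$. In particular, $s^*$ is at distance at least $1/2$ from the boundary of $U$.

Let $\Lambda$ be a Lipschitz constant of (2) on $U$, and extend the loss by $\min_{u\in U}\{L(c,\delta,u)+\Lambda|s-u|\}$. The extension is nonnegative, convex and $\Lambda$-Lipschitz, and equals (2) on $U$. The point $s^*$ is a strict local minimizer of its convex risk, hence the unique global minimizer. ∎

### A.2 Proof of Lemma 2

(a) The map $H\mapsto R_H^*$ is finite on $\mathcal Q$ and is an infimum of continuous affine functions. It is therefore concave and upper semicontinuous. This gives the first assertion, and shows that $\{(y,t):y\in M(F,t)\}$ is convex. The maximum is thus concave in $t$, and so continuous for $t>0$. It is continuous at $0$ because the compact sets $B\cap\theta M(F,t)$ decrease to $B\cap\theta M(F,0)$.

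(b) Since $R_{F+y}+R_{F-y}=2R_F$, we have
$$(R_{F+y}-R^*_{F+y})+(R_{F-y}-R^*_{F-y})\le2(R_F-R_F^*),$$
and both terms on the left are nonnegative.

(c) Consider the convex set $\mathcal K=\{(H,a):H\in\mathcal Q,\ a\ge-R_H^*\}$ and the point $\xi=(F,t/2-R_F^*)$. Then $M(F,t)$ is the set of first coordinates of the vectors $w$ with $\xi\pm w\in\mathcal K$. Choose such a vector $w_0$ with first coordinate $v/\theta$. The point $\xi'=\xi+\theta w_0$ lies in $\mathcal K$, so it equals $(F+v,t'/2-R^*_{F+v})$ for some $t'\ge0$. The two inclusions follow from convexity and the identities
$$\xi'\pm(1-\theta)w=\theta(\xi+w_0)+(1-\theta)(\xi\pm w),\qquad\xi\pm\frac{w}{1+\theta}=\frac{(\xi'\pm w)+\theta(\xi-w_0)}{1+\theta}.\qquad∎$$

### A.3 Proof of Lemma 3

We use Theorem 16.4 of Rockafellar (1970). If the domains of finitely many proper convex functions $f_k$ on $\mathbb R^d$ have a common relative interior point, their conjugates satisfy
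$$\Big(\sum f_k\Big)^*(u)=\min\Big\{\sum f_k^*(u_k):\sum u_k=u\Big\}.$$
Apply this at $u=0$ to the $2(d+1)$ functions $R_{F\pm y_i}$, each with domain $\mathcal S$. Their sum is $2(d+1)R_F$. We obtain affine functions $A_i^\pm\le R_{F\pm y_i}$ whose sum is the constant $2(d+1)R_F^*$.

The $d+1$ gradients of $A_i^+-A_i^-$ are linearly dependent. Hence there is $v$ with $\|v\|_\infty=1$ such that $\sum_iv_i(A_i^+-A_i^-)$ is a constant $a$. Put $\zeta=v/(d+1)$ and $y=\sum_i\zeta_iy_i$. Then $F\pm y\in\mathcal Q$, and
$$2(d+1)R_{F\pm y}=\sum_i\{(1\pm v_i)R_{F+y_i}+(1\mp v_i)R_{F-y_i}\}\ge2(d+1)R_F^*\pm a .$$
Taking infima and adding gives $R^*_{F+y}+R^*_{F-y}\ge2R_F^*$. ∎

### A.4 Proof of Theorem 1

We first record two facts used in both lower bounds. Write $\|y\|_M=\inf\{a>0:y\in aM\}$.

1. Let $t>0$, and let $X\subset C[0,1]$ be a linear space such that each $y\in X$ has $F\pm\epsilon y\in\mathcal Q$ for small $\epsilon$. Then $\|\cdot\|_{M(F,t)}$ is a finite seminorm on $X$, since the concave function $\epsilon\mapsto R^*_{F+\epsilon y}$ is continuous at $0$.
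2. A linear functional bounded by the sum of two seminorms is a sum of two linear functionals, one bounded by each seminorm. This is the Hahn–Banach theorem applied to the diagonal of $X\times X$.

**Lower bound.** Fix a convex loss of dimension $d$. Put
$$\|y\|_\beta=\max\{\|y\|_\infty,\dots,\|y^{(m)}\|_\infty,[y^{(m)}]_\gamma\}.$$
Let $X$ be the space of functions of finite norm that vanish outside $[r,1-r]$. Its unit ball $B$ is compact in $C[0,1]$ and consists of $1$-Lipschitz functions.

Let $F_0(x)=x$ and $\theta=\min(r,\mathcal L)/(2(d+1))$. Every function in $F_0+(d+1)\theta B$ belongs to $\mathcal F_\beta$, and takes values in $[r/2,1-r/2]$ on $[r,1-r]$.

Fix a smooth function $\varphi$ supported in $[-1/2,1/2]$ with $0\le\varphi\le\varphi(0)=1$. There is $K\ge1$ such that the bump $\varphi((\cdot-x)/h)$ has norm at most $Kh^{-\beta}$ for $h\le1$. Define
$$\ell_0=\frac{r^\beta}{10K(d+1)4^d},\qquad h_i=\frac{\theta\ell_i}{3(d+1)},\qquad\ell_{i+1}=\frac{h_i^\beta}{2K(d+1)}.$$
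Then $\ell_{i+1}\le\ell_i/4$ and $\log(1/\ell_{i+1})=\beta\log(1/\ell_i)+O(\log(d+1))$. It follows that $\log(1/(\theta\ell_d))=O(d\beta^d)$. It therefore suffices to find a confounded pair in $\mathcal F_\beta$ whose quantiles differ by at least $2\theta\ell_d/3$. Suppose that there is none.

*Step 1: the induction.* At stage $i=0,\dots,d$ we have $F_i\in F_0+i\theta B$. Write $q_i=q(F_i)$ and
$$\omega_i(t)=\max\{y(q_i):y\in B\cap M(F_i,t)\}.$$
We also have a number $t_i'$ with $\omega_i(t_i')\ge\ell_i$, linear functionals $b_0,\dots,b_{i-1}$ on $X$, and a function $y_i\in B$ with
$$\|y_i\|_\infty=y_i(q_i)=2\ell_i,\qquad b_j(y_i)=0\quad(j<i).\tag{5}$$
At stage $0$ take $y_0=2\ell_0\varphi((\cdot-\alpha)/r)$, and take $t_0'$ so large that $y_0\in M(F_0,t_0')$.

*Step 2: a new functional.* Suppose that some $y\in B\cap M(F_i,0)$ has $y(q_i)\ge\ell_i$. Then $F_i$ is confounded with $F_i+\theta y\in\mathcal F_\beta$, and their quantiles differ by at least $2\theta\ell_i/3$. This was excluded, so $\omega_i(0)<\ell_i$.

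By Lemma 2(a) there is $t_i\in(0,t_i']$ with $\omega_i(t_i)=\ell_i$. Put $M_i=M(F_i,t_i)$. Then $|y(q_i)|\le\ell_i(\|y\|_{M_i}+\|y\|_\beta)$ on $X$, so there is a linear functional $b_i$ with
$$|b_i(y)|\le\ell_i\|y\|_{M_i},\qquad|b_i(y)-y(q_i)|\le\ell_i\|y\|_\beta.\tag{6}$$

*Step 3: moving the quantile.* If $i<d$, cut $[q_i,q_i+\theta\ell_i/3]$ into $d+1$ intervals of length $h_i$, and put a bump on each. All these intervals lie in $[\alpha,\alpha+\ell_0]\subset[r,1-r]$. Since $i+1\le d$, some nonzero combination of the bumps is annihilated by $b_0,\dots,b_i$. Scale it so that a coefficient of largest modulus equals $2\ell_{i+1}$. Call the result $y_{i+1}$, and let $q_{i+1}$ be the center of the corresponding bump. Then $\|y_{i+1}\|_\beta\le2\ell_{i+1}(d+1)Kh_i^{-\beta}=1$, and (5) holds.

Take $u\in B\cap M_i$ with $u(q_i)=\ell_i$. We have $u(q_{i+1})\ge\ell_i/2$ and $0\le F_i(q_{i+1})-\alpha\le\theta\ell_i/2$. So for some $\mu\in[0,\theta]$, the function $F_{i+1}=F_i-\mu u$ has quantile $q_{i+1}$. Lemma 2(c) gives $t'_{i+1}$ with
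$$(1-\theta)M_i\subset M(F_{i+1},t'_{i+1})\subset(1+\theta)M_i.\tag{7}$$
Hence $\omega_{i+1}(t'_{i+1})\ge(1-\theta)\ell_i/2\ge\ell_{i+1}$, and the induction continues.

*Step 4: the contradiction.* Apply Lemma 3 to $F_d$ and the functions $ry_i/(4\ell_i)$, which have supremum norm $r/2$. We obtain
$$y=\sum_{i=0}^d\zeta_i\frac{y_i}{\ell_i}\in M(F_d,0),\qquad\|\zeta\|_\infty=\frac r{4(d+1)}.$$
By (7), $M(F_d,0)\subset(1+\theta)^dM_j\subset2M_j$, so $|b_j(y)|\le2\ell_0$ for every $j$. By (5) and (6), we have $b_j(y_j)\ge\ell_j$, $b_j(y_i)=0$ for $i>j$, and $|b_j(y_i)|\le3\ell_i$ for $i<j$. Thus
$$|\zeta_j|\le2\ell_0+3\sum_{i<j}|\zeta_i|.$$
By induction, $|\zeta_j|\le2\cdot4^j\ell_0<r/(4(d+1))$ for all $j\le d$, a contradiction.

**Upper bound.** For $\nu>0$ define a search by $x_k=q(H_k)$, where
$$H_k=\operatorname*{argmin}_{H\in\mathcal F_\beta}\ \sum_{j<k}(H(x_j)-s_j)^2+\nu^2\int_0^1H^2 .$$
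The criterion is continuous and strictly convex on a compact convex set. Hence $H_k$ is unique and depends continuously on $s$, and so does $x_k$. When the search is run on $F\in\mathcal F_\beta$, comparison with $H=F$ gives $|H_k(x_j)-F(x_j)|\le\nu$ for $j<k$.

Let $\nu\to0$. By (3) and compactness, it suffices to bound $|x_{d+1}-q(F)|$ whenever $F,H_1,\dots,H_{d+1}\in\mathcal F_\beta$ satisfy
$$x_k=q(H_k),\qquad H_k(x_j)=F(x_j)\quad(j<k).$$
Put $q=q(F)$ and $e_k=|x_k-q|$. For $j<k$ we have $F(x_j)-F(q)=H_k(x_j)-H_k(x_k)$. The density bounds give
$$e_j\le3|x_j-x_k|,\qquad|x_j-x_k|\le3e_j,\qquad e_k\le4e_j .$$
If two of the points coincide, then $e_{d+1}=0$, so assume that they are distinct. For any $N\le d$, two of $x_1,\dots,x_{N+1}$ are within $1/N$ of each other. Hence $e_k\le12/N$ for $k>N$.

Let $k\ge m+2$ and $y=H_k-F$. Newton's interpolation formula gives
$$y(q)=y[x_{k-1},\dots,x_{k-m},q]\prod_{j=1}^m(q-x_{k-j}).$$
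By the Hermite–Genocchi formula, this divided difference is an integral of $y^{(m)}$ over a simplex of volume $1/m!$. It is therefore $\gamma$-Hölder in its last argument with constant $2\mathcal L$. It vanishes when that argument is $x_{k-m-1}$. Consequently
$$e_k\le2|y(q)|\le4\mathcal L\,e_{k-1}\cdots e_{k-m}\,e_{k-m-1}^\gamma .$$
With $A=(4\mathcal L)^{1/(\beta-1)}$ and $u_k=Ae_k$, this reads $u_k\le u_{k-1}\cdots u_{k-m}u_{k-m-1}^\gamma$. Take $N=\lceil36A\rceil$, so that $u_k\le\exp(-1)$ for $k>N$. By the definition of $p_\beta$ and induction, $u_k\le\exp(-p_\beta^{\,k-N-m-1})$ for $k>N$. This proves the bound for $d\ge N$. Smaller $d$ are covered by enlarging $K_2$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Let $x_1=1/2$, and let $x_{k+1}$ be the point of $[0,1]$ nearest to $x_k+\alpha-s_k$. Since $|1-F'|\le1/2$, each step at least halves the distance to $q(F)$. Now apply (3).

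**Lower bound.** Fix a convex loss of dimension $d$, and put
$$\theta=\frac1{d+1},\qquad N=20000,\qquad\rho=36N,\qquad\ell_i=\frac{r\theta^2}{50}\,\rho^{-i}.$$
Since $\ell_d\ge2r10^{-9d}$, it suffices to find a confounded pair in $\mathcal F_1$ whose quantiles differ by at least $\ell_d$. Suppose that there is none.

*Step 1: the induction.* At stage $i=0,\dots,d$ we have $F_i\in\mathcal F_1$, its quantile $q_i$, and the interval $I_i=[q_i-18\ell_i,q_i+18\ell_i]$. These intervals are nested. Define weights by $w_0=1/4$ and
$$w_{i+1}=1/4\ \text{ on }I_{i+1},\qquad w_{i+1}=w_i/2\ \text{ elsewhere}.$$
We maintain
$$|F_i'-1|\le\tfrac12-2w_i\quad\text{a.e.}\tag{8}$$
In particular, $F_i(x)=\alpha+x-q_i$ on $I_i$.

Cut each of $[q_i-2\ell_i,q_i-\ell_i]$ and $[q_i+\ell_i,q_i+2\ell_i]$ into $N$ intervals of length $36\ell_{i+1}$, called *candidates*. For a candidate $J$, let $X(J)$ be the space of Lipschitz functions that vanish at $0$ and $1$ and are constant on $J$. Write $y(J)$ for that constant. Let $B_i(J)$ be the unit ball of $X(J)$ in the norm $\|y\|_i=\operatorname{ess\,sup}|y'|/w_i$. It is compact in $C[0,1]$, and $F_i+B_i(J)\subset\mathcal F_1$ by (8). Put
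$$\omega_i(t)=\min_J\ \max\{y(J):y\in B_i(J)\cap\theta M(F_i,t)\}.$$
We also maintain a number $t_i'$ with $\omega_i(t_i')\ge2\ell_i$.

To start, take $F_0(x)=x$. Consider the function that equals $2\ell_0$ on $I_0\subset[r,1-r]$ and falls linearly to zero at $0$ and $1$. Its slope is at most $2\ell_0/r\le\theta/4$ in modulus. So it lies in every $B_0(J)\cap\theta M(F_0,t_0')$ when $t_0'$ is large.

*Step 2: a new functional.* Suppose that $\omega_i(t)\ge2\ell_i$. By symmetry and convexity, for each candidate $J$ there is $v\in B_i(J)\cap\theta M(F_i,t)$ such that $q(F_i+v)$ is the center of $J$. For $t=0$ this would give a confounded pair whose quantiles differ by at least $\ell_i$. Hence $\omega_i(0)<2\ell_i$.

Choose $t_i\in(0,t_i']$ with $\omega_i(t_i)=2\ell_i$. Put $M_i=M(F_i,t_i)$, and let $J_i$ be a candidate that attains the minimum. By the two facts in Appendix A.4, there are linear functionals $a_i,b_i$ on $X(J_i)$ with
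$$y(J_i)=a_i(y)+b_i(y),\qquad|a_i(y)|\le2\ell_i\|y\|_i,\qquad|b_i(y)|\le\frac{2\ell_i}\theta\|y\|_{M_i}.\tag{9}$$

*Step 3: a test function.* Let $y^-$ equal $\ell_i$ on $[q_i-2\ell_i,q_i-\ell_i]$, vanish outside $(q_i-18\ell_i,q_i+\ell_i)$, and be linear on the two remaining pieces. Let $y^+$ be its reflection about $q_i$. Both belong to $X(J_i)$. Their sum equals $\ell_i$ on $J_i$ and is $1/16$-Lipschitz, so $\|y^-+y^+\|_i\le1/4$. By (9), $b_i(y^-+y^+)\ge\ell_i/2$. Let $y_i$ be one of $y^-,y^+$ with
$$b_i(y_i)\ge\ell_i/4.\tag{10}$$
This function is $1/2$-Lipschitz and supported in $I_i$. It vanishes on at least $N-1$ candidates other than $J_i$, which we call *admissible*.

*Step 4: the next interval.* Let $j\le i$, and let $J\subset I_j$ be an interval whose interior does not meet $J_j$. Define
$$\mu_j(J)=\sup\{a_j(y)/\ell_j:\ y\text{ is }\tfrac12\text{-Lipschitz and vanishes outside }J\}.$$
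A sum of such functions over nonoverlapping intervals is again $1/2$-Lipschitz. Summing over the admissible candidates therefore gives $\sum_J\mu_j(J)\le\mu_j(I_i)$ for $j<i$, and $\sum_J\mu_i(J)\le4$ by (9).

Put $\nu=(N-1)/2$ and $P_i=\sum_{j<i}\nu^{i-j}\mu_j(I_i)$. If $i<d$, averaging shows that some admissible candidate, taken as $I_{i+1}$, gives $P_{i+1}\le(P_i+4)/2$. Since $P_0=0$, we have $P_i\le4$ at every stage, and so
$$\mu_j(I_i)\le4\nu^{j-i}\qquad(j<i).\tag{11}$$

By Step 2 there is $v\in B_i(I_{i+1})\cap\theta M_i$ such that the quantile of $F_{i+1}=F_i+v$ is the center of $I_{i+1}$. Condition (8) is preserved, because $v'=0$ on $I_{i+1}$ and $|v'|\le w_i$ elsewhere. Lemma 2(c) gives $t'_{i+1}$ satisfying (7).

Take $u\in B_i(I_{i+1})\cap\theta M_i$ with $u(I_{i+1})=2\ell_i$. Since $\theta\le1/2$, the function $u/2$ lies in $B_{i+1}(J)\cap\theta M(F_{i+1},t'_{i+1})$ for every new candidate $J$. Thus $\omega_{i+1}(t'_{i+1})\ge\ell_i\ge2\ell_{i+1}$, and the induction continues.

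*Step 5: the contradiction.* For $j\ne i$, the function $y_i$ vanishes on $J_j$. For $j>i$ this holds because $J_j\subset I_{i+1}$. For $j<i$ it holds because $I_i\subset I_{j+1}$ and $I_{j+1}\ne J_j$. Hence $A_{ji}=b_j(y_i)/\ell_i$ is defined for all $i,j$, and equals $-a_j(y_i)/\ell_i$ off the diagonal.

For $j<i$ we use (11) and $\rho/\nu\le73$. For $j>i$ we use (9) and $\|y_i\|_j\le2^{j-i+1}$. Together with (10), this gives
$$A_{jj}\ge\tfrac14,\qquad|A_{ji}|\le4\cdot73^{\,i-j}\ \ (j<i),\qquad|A_{ji}|\le4(2/\rho)^{j-i}\ \ (j>i).\tag{12}$$

On $I_0$ we have $|F_d-\alpha|\le54\ell_0\le r$. So Lemma 3 applies to $F_d$ and the functions $ry_i/\ell_i$, and yields
$$y=\sum_{i=0}^d\zeta_i\frac{y_i}{\ell_i}\in M(F_d,0),\qquad\|\zeta\|_\infty=r\theta .$$
By (7), $y\in(1+\theta)^dM_j\subset3M_j$. Hence $|b_j(y)|\le6\ell_j/\theta$ for every $j$.

Let $K=65\cdot73$, so that $2K/\rho\le1/65$, and choose $j$ to maximize $K^j|\zeta_j|$. By (12), $|A_{ji}\zeta_i|\le4\cdot65^{-|i-j|}|\zeta_j|$ for $i\ne j$. These terms sum to at most $|\zeta_j|/8$, so $|b_j(y)|\ge|\zeta_j|/8$. Since $K\le\rho$,
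$$\|\zeta\|_\infty\le K^j|\zeta_j|\le\frac{48K^j\ell_j}\theta\le\frac{48\ell_0}\theta<r\theta,$$
a contradiction. ∎

### A.6 Proof of Corollary 2

Appendices A.4 and A.5 provide a search whose largest error is less than $\varepsilon$. Apply Lemma 1 with a small enough tolerance, and take $\pi=x_{d+1}$. The minimizer $s^*(z)$ of the conditional risk is bounded and measurable, and
$$\sup_z|\pi(s^*(z))-q(F(\cdot|z))|<\varepsilon.$$
Since $\pi$ is continuous, it suffices to show that $f_{D,\lambda_n}(Z)-s^*(Z)\to0$ in probability.

We use the stability argument of Bousquet and Elisseeff (2002). Let $\Lambda$ be the Lipschitz constant of the loss, and let $\mathcal R(f)=EL(C,\Delta,f(Z))$. If $f$ and $\tilde f$ solve (4) for samples that differ in one observation, strong convexity gives $2\lambda\|f-\tilde f\|^2\le2\Lambda\|f-\tilde f\|/n$. Their losses thus differ by at most $\Lambda^2/(\lambda n)$ at any point. Exchanging a sample point with an independent copy gives
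$$E\,\mathcal R(f_{D,\lambda})\le\inf_{f\in\mathcal H^d}\{\lambda\|f\|^2+\mathcal R(f)\}+\frac{\Lambda^2}{\lambda n}.$$
By universality, $\mathcal H$ is dense in $L^1(P_Z)$. So along $\lambda_n$ the right side tends to $\mathcal R(s^*)$.

By Appendix A.1, the conditional risks are uniformly strongly convex within distance $1/2$ of $s^*(z)$. By convexity, the conditional excess risk of any $s$ is then at least a fixed positive multiple of $\min(|s-s^*(z)|^2,1)$. The required convergence follows. ∎

## References

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2, 499–526.

Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1–20.

Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

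Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-n asymptotically normal maximum score estimation. arXiv:2604.13399.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 269–293.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3, 205–228.

Ou, F.-S., Zeng, D. and Cai, J. (2016). Quantile regression models for current status data. *J. Statist. Plann. Inference* 178, 112–127.

Plancade, S. (2011). Estimation of conditional cumulative distribution function from current status data. arXiv:1110.5927.

Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.* 17. arXiv:1408.2764.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sikorski, K. (1982). Bisection is optimal. *Numer. Math.* 40, 111–117.

Traub, J. F. (1964). *Iterative Methods for the Solution of Equations*. Prentice-Hall.

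Travis-Lumer, Y. and Goldberg, Y. (2015). Kernel machines for current status data. arXiv:1505.00991.

van der Laan, M. J. and Robins, J. M. (1998). Locally efficient estimation with current status data and time-dependent covariates. *J. Amer. Statist. Assoc.* 93, 693–701.

van Rooyen, B. and Williamson, R. C. (2018). A theory of learning with corrupted labels. *J. Mach. Learn. Res.* 18, 1–50.

Wu, Y. and Zhou, T. (2026). Convergence rates for neural-network estimation with current-status data. arXiv:2606.10119.

Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.
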